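# Sizing the Internal Model: Adversarial Tracking Control via Online Learning with Bounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits an adversarial tracking controller must store in order to compete with the inputs generated by an unknown linear exosystem. With $S$ bits, $T$ rounds and an adaptive adversary, the optimal regret against exosystems of order $k\ge2$ is $\tilde\Theta(\min\{T,\sqrt{kT}+T\sqrt{k/S}\})$. Against one sinusoid of unknown frequency and an oblivious adversary, randomization helps polynomially, and the optimal regret is $\tilde\Theta(\sqrt T+T^{3/4}S^{-1/4})$. Both upper bounds hold on every time interval, with $T$ replaced by its length. In particular, polylogarithmic storage gives $\tilde O(T^{3/4})$ regret in the oblivious case, while $\tilde O(\sqrt T)$ regret requires nearly $T$ bits. The main algorithmic ingredient is a search rule with a logarithmic pool, which we boost across time scales using comparator-adaptive mixing with movement cost.

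## 1 Introduction

Classical tracking theory studies the linear system
$$x_{t+1}=A_tx_t+B_tu_t+w_t$$
with a reference and a disturbance generated by a second linear system, the *exosystem*. The internal model principle [FW76] says that a robust tracking controller must contain a copy of it: an integrator for a constant, an oscillator for a sinusoid.

Zhang, Cutkosky and Paschalidis [ZCP22] gave a controller that assumes no model of the target. On every interval $\mathcal I$, it has $\tilde O(\sqrt{|\mathcal I|})$ regret against the best constant input, and it stores only polylogarithmically many numbers. Their experiments also feature sinusoidal and circular targets. For these, the natural benchmark is an oscillating input, which can beat every constant by an amount linear in $|\mathcal I|$.

This suggests a quantitative form of the internal model principle. *If the exosystem is unknown and serves only as a benchmark, how large must the controller be?* A sinusoid has just a few parameters, so one might expect polylogarithmic storage to remain sufficient. We show that it does not, and determine the trade-off up to logarithmic factors.

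| Comparator inputs | Adversary | Optimal regret with $S\ge\mathrm{polylog}\,T$ bits |
|---|---|---|
| Order $k\ge2$ | adaptive | $\min\{T,\ \sqrt{kT}+T\sqrt{k/S}\}$ |
| One sinusoid | adaptive | $\sqrt T+T/\sqrt S$ |
| One sinusoid | oblivious | $\sqrt T+T^{3/4}/S^{1/4}$ |

The first two rows also describe deterministic controllers facing an oblivious adversary.

### 1.1 Our contribution

The results are developed in three steps.

1. We give a search rule that watches $O(\log T)$ candidates at a time and collects half the wins of the best candidate, up to an additive term. (Section 2)
2. We use this rule to build an algorithm for *Online Convex Optimization with Memory* (OCOM) that competes with all sinusoids on every interval, within a given storage budget. We also give a deterministic algorithm for exosystems of every order. (Section 3)
3. We transfer both algorithms to tracking control and prove matching lower bounds. These already hold for the plant $x_{t+1}=u_t$, and allow unlimited computation. (Section 4)

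### 1.2 Background and notation

**Tracking unknown exosystems.** Adaptive regulators estimate unknown frequencies under a generative model of the signal [BD97, LW26]. Tsiamis et al. [T+24] learn autoregressive targets under quadratic cost. For general convex losses, Hall and Willett [HW13] use dynamical models as benchmarks, and [ZCP23] uses dictionaries such as the Fourier basis, with one learner per atom. Jacobsen et al. [J+26] extend the interval guarantee of [ZCP22] to comparators of small path length, but a fixed nonconstant sinusoid has linear path length. Xu [X26] competes with general policy classes by simulating their members. We know of no earlier storage-regret trade-off for tracking.

**Experts with bounded storage.** The closest results concern $K$ unstructured experts. Following [SWXZ22, PZ23], Peng and Rubinstein [PR23] obtained the near-optimal oblivious regret $\tilde O(\sqrt{KT/S})$, and showed that adaptive adversaries force more storage. Braverman et al. [B+26] added interval guarantees and query limits.

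These results do not determine our rates. A net of the sinusoids on $[1:T]$ has $\Omega(T)$ elements, so the expert bound gives at best $T/\sqrt S$. Conversely, the expert lower bounds assign a separate loss to each expert, whereas our hard instances reveal one bit per round.

**Borrowed techniques.** Sampling into a small pool and then bootstrapping is the strategy of [PZ23, PR23]. Our pruning rule resembles exponential histograms [DGIM02], and our outer loop is a form of online boosting [BHKL15]. Mixing in a new prediction at almost no cost goes back to [EKMW08]. We follow [ZCP22] in making this step movement-aware and in ordering the scales from long to short. Other tools are credited where they are used.

**Notation.** Norms are Euclidean or spectral unless indicated, and $\mathbb B$ is the unit ball of $\mathbb R^d$. In upper bounds, $T\ge2$ is a power of two (pad with zero losses), and $\Lambda=1+\log_2T$. A *dyadic interval* is $[(j-1)n+1:jn]$ with $n$ a power of two. The notation $\tilde O$ hides polynomial factors in $\log T$ and the problem constants, including the dimensions, but never in $k$, $N$ or $S$. "Memory" refers to the dependence of a loss on past actions, and "storage" to the bits kept by an algorithm.

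## 2 Searching with a logarithmic pool

We begin with a combinatorial game. There are $K$ *bands* and at most $T$ *days*. Each day has a set of winning bands, fixed in advance. The player holds a pool of bands during the day, and afterwards learns which of those won. The player *wins the day* if at least one of them did.

> **Algorithm 1 (Pool search).** An entry is a band together with a count. On each day:
>
> 1. Add an entry with a uniformly random band and count $0$.
> 2. After the day, increment the count of every entry whose band won. Delete the new entry if its count is still $0$.
> 3. Give each entry the rank $\lfloor\log_2(\text{count})\rfloor$. Delete every entry for which some *younger* entry has at least the same rank.

The surviving ranks are distinct, so at most $\Lambda$ entries remain after each day.

**Theorem 1.** *If some band wins $G$ days in an interval of days, then the expected number of days that Algorithm 1 wins in this interval is at least $(G-K\Lambda)/2$.*

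Two features of the rule drive the proof.

1. Old entries never affect young ones. Whether a newly sampled good band would survive is therefore independent of whether it was sampled.
2. An established entry is displaced only by one with more than half as many wins. The player has already collected those wins, and they pay for the loss.

## 3 Strongly adaptive OCOM with bounded storage

### 3.1 Problem setting of OCOM

In round $t$, the learner picks $u_t\in\mathbb B$ and then observes a jointly convex loss $f_t:\mathbb B^{H+1}\to\mathbb R$. Here $H\ge1$ is a problem constant, and $u_t=0$ for $t\le0$. We write $f_t(u)$ for $f_t(u_{t-H},\dots,u_t)$ and normalize so that
$$|f_t(u)-f_t(u')|\le\tfrac12\max_{0\le h\le H}\|u_{t-h}-u'_{t-h}\|.\tag{1}$$
For a comparator sequence $u^C$ in $\mathbb B$, let $\mathrm{Reg}_{\mathcal I}=\sum_{t\in\mathcal I}[f_t(u)-f_t(u^C)]$.

**Definition 1.** A sequence $u^C$ has *order $k$* on $\mathcal I=[a:b]$ if $u^C_t=CM^{t-a}\xi$ on $\mathcal I$, for some $M\in\mathbb R^{k\times k}$, $C\in\mathbb R^{d\times k}$ and $\xi\in\mathbb R^k$. It is a *sinusoid* on $\mathcal I$ if $u^C_t=\psi^\omega_t(\theta)$ there, for some $\omega\in\mathbb R$ and $\theta\in\Theta$, where
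$$\psi^\omega_t(c_0,c_1)=c_0+\mathrm{Re}(c_1e^{i\omega t}),$$
$$\Theta=\{(c_0,c_1)\in\mathbb R^d\times\mathbb C^d:\ \|c_0+\mathrm{Re}(c_1e^{i\phi})\|\le1\text{ for all }\phi\}.$$

An algorithm *stores $S$ bits* if its action is a function of $t$ and a state $\sigma_t\in\{0,1\}^S$, and $\sigma_{t+1}$ is a possibly randomized function of $t$, $\sigma_t$ and the observations of round $t$. Arithmetic inside a round is exact and is not charged.

### 3.2 Subroutines on dyadic intervals

Fix a *base* action sequence $\bar u$, produced online, and a scale $n$. The dyadic intervals of length $n$ serve as days. The candidate frequencies are $\Omega_n=\{2\pi j/n:0\le j<n\}$.

**Oscillator.** On a day $J$, the oscillator for $\omega\in\Omega_n$ runs projected gradient descent on $\Theta$. It starts from $0$ and uses step size $n^{-1/2}$ and losses
$$F_t(\theta)=f_t\big(\psi^\omega_{t-H}(\theta),\dots,\psi^\omega_t(\theta)\big).$$
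Each iterate is stored before projection, rounded with error at most $1/T$. The output is $v^\omega_t=\psi^\omega_t(\theta_t)$ on $J$, and we set $v^\omega_t=\bar u_t$ outside $J$.

**Mixer.** Each day, the mixer receives a subset of $\Omega_n$ and runs the corresponding oscillators. Let $e^\omega_t\in[-1,1]$ be $f_t(\bar u)-f_t(v^\omega)$, rounded down to a multiple of $1/T$. With $\eta=1/(10H\sqrt n)$, define
$$q^\omega_t=T^{-3}\exp\Big(\eta\sum_{s\in J,\,s<t}(e^\omega_s-n^{-1/2})\Big),\qquad z^\omega_t=\frac{q^\omega_t}{1+\sum_{\omega'}q^{\omega'}_t}.$$
The mixer outputs $\bar u_t+\sum_\omega z^\omega_t(v^\omega_t-\bar u_t)\in\mathbb B$.

A frequency *wins* the day if its weight after the last round is at least $1$. This event is defined for every $\omega\in\Omega_n$, and depends only on $\bar u$ and the losses.

### 3.3 Meta-algorithm

Given a size parameter $N\in[1:T]$, split each $\Omega_n$ into $\lceil n/N\rceil$ bands of at most $N$ frequencies.

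> **Algorithm 2 (Boosted frequency search).** A *stage with top scale $m$* transforms a base sequence $\bar u$ as follows.
>
> 1. For each $n=1,2,4,\dots,m$, run an independent copy of Algorithm 1 on the bands of $\Omega_n$. A band wins if one of its frequencies wins.
> 2. Give the frequencies in the current pool to a mixer of scale $n$, and call its output $u^{(n)}$.
> 3. Output $\bar u+\Lambda^{-1}\sum_n(u^{(n)}-\bar u)$.
>
> Start from the zero sequence. For $m=T,T/2,\dots,1$ in this order, apply $R=\lceil C_1\Lambda^3\rceil$ independent stages with top scale $m$, where $C_1$ is a large absolute constant. Each stage uses the previous output as its base. All stages run online, and the last output is played.

**Theorem 2.** *Algorithm 2 stores $\tilde O(N)$ bits. If the losses are fixed in advance, then for every interval $\mathcal I$ and every comparator that is a sinusoid on $\mathcal I$,*
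$$\mathbb E\,\mathrm{Reg}_{\mathcal I}=\tilde O\big(\sqrt{|\mathcal I|}+|\mathcal I|^{3/4}N^{-1/4}\big).$$

The exponent comes from two costs. Relearning amplitude and phase every $m$ rounds costs $|\mathcal I|/\sqrt m$. Finding the right band wastes about $m/N$ winning days, each worth $\sqrt m$. These balance at $m=\sqrt{N|\mathcal I|}$. A day may be worth much more than $\sqrt m$, but then its surplus is visible at a shorter scale, where the search is cheaper.

### 3.4 A deterministic algorithm for every order

An adaptive adversary can react to the pool, so we instead watch all frequencies on all dyadic intervals of length at most $N$. The pseudo-code is Algorithm 3 in Appendix B.3.

**Theorem 3.** *For every $N\in[1:T]$, there is a deterministic algorithm that stores $\tilde O(N)$ bits and has the following guarantee. For all losses, all $k\ge1$, all intervals $\mathcal I$, and all comparators of order $k$ on $\mathcal I$,*
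$$\mathrm{Reg}_{\mathcal I}=\tilde O\big(\sqrt{k|\mathcal I|}+|\mathcal I|\sqrt{k/N}\big).$$

This algorithm is assembled from known tools. Its role is to show that Theorem 5 below is tight for every $k$.

## 4 Adversarial tracking control

### 4.1 Problem setting of adversarial tracking

We use the setting of [ZCP22], with $x_1=0$. The matrices $A_t,B_t$ are known and are not charged to storage. After the controller picks $u_t$, the adversary picks $w_t$ and a tracking loss $l^*_t$, and the controller pays $l^*_t(x_t,u_t)$. It then updates its state using $l^*_t$, $x_t$ and $x_{t+1}$.

**Assumption 1.** $\|A_t\|\le1-\gamma$, $\|B_t\|\le\kappa$, $\|u_t\|\le U$ and $\|w_t\|\le W$, where $\gamma\in(0,1]$.

**Assumption 2.** Each $l^*_t$ is convex. It is $L^*$-Lipschitz in each argument on $\{\|x\|\le(\kappa U+W)/\gamma,\ \|u\|\le U\}$.

The tracking regret on $\mathcal I$ compares the controller's loss on $\mathcal I$ with that of a feasible input sequence $u^C$, run on the same disturbances and losses. Definition 1 is applied to $u^C/U$. An *oblivious* adversary fixes all $(w_t,l^*_t)$ in advance. An *adaptive* one may use the past actions, but does not see the controller's state.

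### 4.2 Reduction to OCOM

The truncation argument of [ZCP22] needs little storage and preserves obliviousness.

**Theorem 4.** *Under Assumptions 1 and 2, there are controllers that store $\tilde O(N)$ bits and whose tracking regret satisfies, respectively, the bound of Theorem 2 against oblivious adversaries and the bound of Theorem 3 against adaptive adversaries.*

### 4.3 Lower bounds

**Example 1.** The plant is $x_{t+1}=u_t\in[-1,1]$, and $l^*_t(x,u)=|x-x^*_t|$ with $x^*_t\in\{-1,1\}$.

In the next two theorems, $c>0$ is an absolute constant. The controller stores $S\ge1$ bits and may also read an unlimited random seed for free.

**Theorem 5.** *In Example 1, for every controller and all $T,k\ge2$, there are an adaptive adversary and a comparator of order $k$ with*
$$\mathbb E\,\mathrm{Reg}_{[1:T]}\ge c\min\Big\{T,\ \frac{\sqrt{kT}+T\sqrt{k/S}}{\sqrt{\log T}}\Big\}-1.$$
*For sinusoidal comparators, the same holds with lower bound $c(\sqrt T+T/\sqrt S)-1$. If the controller is deterministic, the targets can be fixed in advance.*

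The adversary holds a periodic pattern that is too long to memorize, and uses it as the target whenever the state has the wrong sign. A few Fourier components of the pattern then beat the controller.

**Theorem 6.** *In Example 1, for every controller and every $T$ above an absolute constant, there are a fixed target sequence and a sinusoidal comparator with*
$$\mathbb E\,\mathrm{Reg}_{[1:T]}\ge c\big(\sqrt T+T^{3/4}S^{-1/4}\big).$$

The proof places Shamir's hide-and-seek argument [S14] in the frequency domain.

Taking $N=\min\{T,\lfloor S/\mathrm{polylog}\,T\rfloor\}$ in Theorem 4, together with the trivial $O(T)$ bound, gives our main conclusion.

**Corollary 7.** *The three rates in the table of Section 1 are attainable for every system satisfying Assumptions 1 and 2. They are optimal for Example 1, up to polylogarithmic factors. In particular, $\tilde O(\sqrt T)$ regret against one sinusoid requires $T/\mathrm{polylog}\,T$ bits, even against an oblivious adversary.*

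## 5 Conclusion

We determined the storage needed to compete with an unknown exosystem: for every order under an adaptive adversary, and for one unknown frequency under an oblivious one. The oblivious rate for several unknown frequencies remains open, and lies between the bounds of Theorems 6 and 3. Our logarithmic factors are large and have not been optimized.

# Appendix

**Organization.** Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively. Subgradients are taken from a convex extension with the same Lipschitz constant.

## A Details on the pool search

**Proof of Theorem 1.** Let band $j^*$ win on days $t_1<\dots<t_G$ of the interval, and let $t_{G+1}$ be the day after the interval. Call $r\in[1:G]$ *unsafe* if, for some $h\in[1:G-r+1]$, there are more than $h/2$ days strictly between $t_r$ and $t_{r+h}$ on which a pool entry born after $t_r$ wins. Otherwise call $r$ *safe*.

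*Counting safe indices.* An entry is deleted only because of its own count or a younger entry. Hence the safety of $r$ depends only on the samples drawn after day $t_r$.

Suppose $r$ is safe and the sample on day $t_r$ is $j^*$. At the end of any day in $[t_{r+h-1}:t_{r+h}-1]$, this entry has count $h$. Every younger entry has count at most $h/2$, and thus a smaller rank. By induction, the entry survives to the end of the interval. At most $\Lambda$ entries do so, and independence gives $\mathbb E[\#\text{safe}]/K\le\Lambda$.

*Counting unsafe indices.* Take the smallest unsafe $r$ and a witness $h$. Discard the indices $r,\dots,r+h-1$, and repeat. The resulting windows $(t_r,t_{r+h})$ are disjoint, and the player wins more than $h/2$ days in each. Thus $\#\text{unsafe}\le2\,\#\text{wins}$.

Adding the two bounds gives $G\le K\Lambda+2\,\mathbb E[\#\text{wins}]$. ∎

## B Details on OCOM with bounded storage

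### B.1 Analysis of the subroutines

The first lemma is the dynamic regret argument of [Z03] in a rotating frame.

**Lemma 8.** *Let $u^C_t=\psi^{\omega^*}_t(c_0,c_1)$ for all $t\in\mathbb Z$, with $(c_0,c_1)\in\Theta$. Let $\omega\in\Omega_n$ be nearest to $\omega^*$ modulo $2\pi$. On every day $J$,*
$$\sum_{t\in J}[f_t(v^\omega)-f_t(u^C)]\le O(H\sqrt n).$$

**Proof.** Averaging the constraint over $\phi$ gives $\|c_0\|^2+\|c_1\|^2/2\le1$, so $\Theta$ lies in a ball of radius $\sqrt2$. By (1), $F_t$ is $1$-Lipschitz.

Put $\theta^*_t=(c_0,c_1e^{i(\omega^*-\omega)t})\in\Theta$. Then $u^C_t=\psi^\omega_t(\theta^*_t)$ and $\|\theta^*_{t+1}-\theta^*_t\|\le\sqrt2\pi/n$. Let $\nabla_t$ be the subgradient used in round $t$. Including rounding,
$$\|\theta_{t+1}-\theta^*_{t+1}\|\le\|\theta_t-n^{-1/2}\nabla_t-\theta^*_t\|+6/n.$$
Squaring and using convexity,
$$\|\theta_{t+1}-\theta^*_{t+1}\|^2\le\|\theta_t-\theta^*_t\|^2-2n^{-1/2}[F_t(\theta_t)-F_t(\theta^*_t)]+O(1/n).$$
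Hence $\sum_J[F_t(\theta_t)-F_t(\theta^*_t)]\le O(\sqrt n)$.

By (1), $|F_t(\theta^*_t)-f_t(u^C)|=O(H/n)$. Since $\|\theta_{t+1}-\theta_t\|\le2/\sqrt n$, we also have $|F_t(\theta_t)-f_t(v^\omega)|=O(H/\sqrt n)$ after the first $H$ rounds of $J$. In those first rounds, the difference is at most $1$. Summing proves the lemma. ∎

**Lemma 9.** *Let $u$ be the output of a mixer of scale $n$, and let the interval $\mathcal I$ be a union of days. Suppose that on $Y$ of these days, one of the supplied frequencies wins. Then*
$$\sum_{t\in\mathcal I}[f_t(\bar u)-f_t(u)]\ge6H\sqrt n\,Y-13H.$$

**Proof.** *Step 1: Reducing to movement cost.* Regard $z_t$ as a vector indexed by pairs (day, frequency), supported on the current day. Compare $u$ with the sequence $\bar u+\sum_\omega z^\omega_t(v^\omega-\bar u)$, whose weights are frozen at time $t$. At time $t-h$, the two differ by at most $2\|z_{t-h}-z_t\|_1$, whether or not $t-h$ lies in the current day. Convexity and (1) give
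$$f_t(\bar u)-f_t(u)\ge\langle z_t,e_t\rangle-\max_{h\le H}\|z_{t-h}-z_t\|_1.$$
Bound the maximum by $2$ in the first $H$ rounds of $\mathcal I$, and by the sum of the last $H$ one-step movements afterwards. The total is then at least $\sum_{J\subset\mathcal I}\Gamma_J-2H$, where, in the local time of $J$,
$$\Gamma_J=\sum_{t=1}^n\langle z_t,e_t\rangle-H\Big(\|z_1\|_1+\sum_{t=1}^{n}\|z_{t+1}-z_t\|_1+\|z_{n+1}\|_1\Big).$$
Here $z_{n+1}$ is computed from the final weights of $J$.

*Step 2: Bounding one day.* Let $\Phi_t=1+\sum_\omega q^\omega_t$. Each weight is multiplied by $e^y$, where $y=\eta e^\omega_t-10H\eta^2\in[-2\eta,\eta]$. Therefore $z^\omega_{t+1}/z^\omega_t\in[e^{-3\eta},e^{3\eta}]$. As $\eta\le1/10$, this gives $\|z_{t+1}-z_t\|_1\le4\eta\|z_t\|_1$.

Moreover, $e^y\le1+y+y^2\le1+\eta e^\omega_t-4H\eta^2$. Hence
$$\log\frac{\Phi_{t+1}}{\Phi_t}\le\eta\langle z_t,e_t\rangle-4H\eta^2\|z_t\|_1\le\eta\big(\langle z_t,e_t\rangle-H\|z_{t+1}-z_t\|_1\big).$$
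Sum over $t$ and use $\|z_t\|_1=1-1/\Phi_t\le\log\Phi_t$ to obtain
$$\Gamma_J\ge9H\sqrt n\log\Phi_{n+1}-11H\sqrt n\log\Phi_1.$$
We always have $\Phi_{n+1}\ge1$, and $\Phi_{n+1}\ge2$ if a supplied frequency wins. Since $\log\Phi_1\le nT^{-3}$, the negative terms total at most $11H$ over all days. Finally, $9\log2>6$. ∎

### B.2 Analysis of the meta-algorithm

**Proof of Theorem 2.** Changing $u^C$ outside $\mathcal I$ changes the regret by at most $H$, so we assume it is a sinusoid on all of $\mathbb Z$. Every interval splits into dyadic intervals, at most two of each length. It therefore suffices to treat dyadic $\mathcal I$. Let $m$ be the largest power of two not exceeding $\min\{|\mathcal I|,\sqrt{N|\mathcal I|}\}$.

Consider a stage with top scale $m$, and condition on the randomness of all earlier stages. The base $\bar u$ and all winning sets of this stage are now fixed. Write $E(J)=\sum_{t\in J}[f_t(\bar u)-f_t(u^C)]$.

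*Step 1: Large regret produces a win.* A frequency wins exactly when $\sum_Je^\omega_t\ge\sqrt n(1+30H\log T)$. Rounding reduces this sum by at most $1$. Put $D=C_1H\Lambda$. For large enough $C_1$, Lemma 8 shows that the frequency nearest to $\omega^*$ wins whenever $E(J)>D\sqrt n$. Let $G_n$ be the number of days $J\subset\mathcal I$ of scale $n$ that satisfy this inequality.

*Step 2: The wins account for the regret.* Define $X_n=\sum_J(E(J)-D\sqrt n)_+$, summing over the days of scale $n$ in $\mathcal I$. Then $X_1=0$. If $J$ has halves $J'$ and $J''$, then
$$(E(J)-D\sqrt n)_+\le D\sqrt n\,\mathbf 1\{E(J)>D\sqrt n\}+(E(J)-2D\sqrt n)_+,$$
$$(E(J)-2D\sqrt n)_+\le(E(J')-D\sqrt{n/2})_++(E(J'')-D\sqrt{n/2})_+.$$
Thus $X_n\le D\sqrt n\,G_n+X_{n/2}$, and
$$E(\mathcal I)\le\frac{D|\mathcal I|}{\sqrt m}+X_m\le\frac{D|\mathcal I|}{\sqrt m}+D\sum_{n\le m}\sqrt n\,G_n.\tag{2}$$

*Step 3: A stage contracts the regret.* Let $E'$ be the regret of the stage's output on $\mathcal I$. Convexity, Lemma 9 and Theorem 1 give
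$$\mathbb E E'\le E(\mathcal I)-\frac1\Lambda\sum_{n\le m}\Big[3H\sqrt n\big(G_n-\lceil n/N\rceil\Lambda\big)-13H\Big].$$
Put $\rho=3H/(D\Lambda)=3/(C_1\Lambda^2)$. By (2),
$$\mathbb E E'\le(1-\rho)E(\mathcal I)+\rho\,\Delta,\qquad\Delta=\tilde O\Big(\frac{|\mathcal I|}{\sqrt m}+\sqrt m+\frac{m^{3/2}}N\Big).$$
The regret entering the first stage with top scale $m$ is at most $T$, and $(1-\rho)^R\le1/T$. After these $R$ stages, the expected regret is therefore at most $1+\Delta$. By the choice of $m$, this has the claimed order.

*Step 4: The later stages.* Their days partition $\mathcal I$. By Lemma 9 and convexity, each of them increases the regret by at most $13H$. There are at most $\Lambda R$ of them.

*Storage.* There are $\Lambda R$ stages, at most $\Lambda$ scales per stage, and at most $(\Lambda+1)N$ active frequencies per scale. Each frequency needs its rounded iterate and the running sum of $e^\omega_t$, for $O(d\log(dT))$ bits. Each pool entry needs $O(\log T)$ bits. Keeping the last $H+1$ snapshots of these data lets us recompute every action on which $f_t$ is evaluated. The total is $\tilde O(N)$ bits. ∎

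### B.3 The deterministic algorithm

We first treat linear losses $\langle g_t,u_t\rangle$ with $\|g_t\|\le1$, and round $N$ down to a power of two. The action is chosen as in defensive forecasting [VTS05, NR26], and the constraint is handled as in [C20].

For a dyadic $J$ of length $n\le N$, put $\eta_J=1/(2\sqrt n)$. Its $8dn$ *tests* are the sequences $\varphi_t=\pm\mathbf e\cos(\pi jt/n)$ and $\varphi_t=\pm\mathbf e\sin(\pi jt/n)$, where $\mathbf e$ is a coordinate vector and $0\le j<2n$.

> **Algorithm 3.** In round $t$:
>
> 1. For each such $J\ni t$ and each of its tests, compute
> $$Q_{J,\varphi}=\exp\sum_{s\in J,\,s<t}\big(-\eta_J\langle\hat g_s,\varphi_s\rangle-\eta_J^2\big),\qquad Q_J=\exp\sum_{s\in J,\,s<t}\big(\eta_J\hat r_s-\eta_J^2\big).$$
> 2. Let $p_t=\sum_{J,\varphi}\eta_JQ_{J,\varphi}\varphi_t$ and $\lambda_t=\sum_J\eta_JQ_J$. Play $u_t=p_t/\max\{\lambda_t,\|p_t\|\}$.
> 3. If $\|u_t\|=1$ and $\langle g_t,u_t\rangle<0$, set $\tilde g_t=g_t-\langle g_t,u_t\rangle u_t$. Otherwise set $\tilde g_t=g_t$.
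> 4. Round $\tilde g_t$ and $\langle\tilde g_t,u_t\rangle$ toward zero, with error at most $1/T$ in norm, to obtain $\hat g_t$ and $\hat r_t$. Store the last $N$ such pairs.

**Proof of Theorem 3.** *Step 1: Every test has small correlation.* Line 3 ensures $\|\tilde g_t\|\le1$ and
$$\langle g_t,u_t-v\rangle\le\langle\tilde g_t,u_t-v\rangle\quad\text{for all }v\in\mathbb B.\tag{3}$$
The vector $p_t-\lambda_tu_t$ is a nonnegative multiple of $u_t$, and vanishes unless $\|u_t\|=1$. Hence $\langle\tilde g_t,p_t-\lambda_tu_t\rangle\ge0$.

Recall that $e^{y-\eta^2}\le1+y$ for $|y|\le\eta\le1/2$. In round $t$, the total active weight $\Phi$ therefore grows by at most
$$-\langle\hat g_t,p_t\rangle+\lambda_t\hat r_t\le(\|p_t\|+\lambda_t)/T\le\Phi/T.$$
All initial weights together sum to at most $9dT\Lambda$, so no weight ever exceeds $9edT\Lambda$. Taking logarithms at the end of $J$,
$$\sum_{t\in J}\hat r_t\le\tilde O(\sqrt n),\qquad\max_{j}\Big\|\sum_{t\in J}\hat g_te^{i\pi jt/n}\Big\|=\tilde O(\sqrt n).\tag{4}$$

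*Step 2: From tests to exosystems.* We use the reproducing filter of [O24, Proposition 2.2], whose short construction we repeat. Call a dyadic $J$ of length $n\le N$ *interior* if it stays inside $\mathcal I$ when extended by $n-1$ rounds on each side.

By Cayley–Hamilton, all coordinates of $u^C$ satisfy a common monic recurrence of order $k$ on $\mathcal I$. Their length-$n$ windows thus lie in one subspace of $\mathbb R^n$ of dimension at most $k$. The orthogonal projector onto this subspace has squared Frobenius norm at most $k$. Some row $\alpha$, say with index $\tau_0\in[0:n-1]$, therefore satisfies $\|\alpha\|^2\le k/n$. For $t$ in an interior $J$,
$$u^C_t=\sum_{\tau=0}^{n-1}\alpha_\tau u^C_{t-\tau_0+\tau}.$$
The convolution of $\alpha$ with $\hat g|_J$ is supported on $2n-1$ points. Cauchy–Schwarz, Parseval's identity on $2n$ points, and (4) give
$$\Big|\sum_{t\in J}\langle\hat g_t,u^C_t\rangle\Big|\le\sqrt{2n}\,\big\|\alpha*\hat g|_J\big\|_2\le\sqrt{2n}\,\|\alpha\|\,\tilde O(\sqrt n)=\tilde O(\sqrt{kn}).$$
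With (3) and the first part of (4), the regret on $J$ is at most $\tilde O(\sqrt{kn})$.

*Step 3: General intervals.* Singletons of $\mathcal I$ are interior, so the maximal interior intervals partition $\mathcal I$. At most $|\mathcal I|/N$ of them have length $N$. One of length $n<N$ has a parent that is not interior, so it lies in the first or last $4n$ rounds of $\mathcal I$. There are thus at most eight of each such length. Summing proves the bound for linear losses.

*Step 4: Losses with memory.* Take a subgradient $(\nabla_{t,0},\dots,\nabla_{t,H})$ of $f_t$ at the played actions, where $\nabla_{t,h}$ corresponds to $u_{t-h}$. By (1), we may assume $\sum_h\|\nabla_{t,h}\|\le1/2$. Round each component toward zero with error at most $1/T$. Put
$$g_s=\frac1{H+1}\sum_{h=0}^H\nabla_{s+h,h},$$
with $\nabla_{t,h}=0$ for $t>T$. Convexity gives
$$\mathrm{Reg}_{\mathcal I}\le(H+1)\sum_{s\in\mathcal I}\langle g_s,u_s-u^C_s\rangle+O(H),$$
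where the last term covers rounding and the two ends of $\mathcal I$.

The vector $g_s$ is known after round $s+H$. Following [WO02], run one copy of Algorithm 3 on each residue class modulo $H+1$. On each class the comparator still has order $k$, with $M$ replaced by $M^{H+1}$. Summing over the copies proves the regret bound. Their states and the pending subgradients occupy $\tilde O(N)$ bits. ∎

## C Details on adversarial tracking control

### C.1 The reduction

**Proof of Theorem 4.** Let $H=\lceil\gamma^{-1}\log T\rceil$. The controller computes $w_t$ from $x_t$, $x_{t+1}$ and $u_t$. It rounds $w_t$ toward zero with error at most $1/T$ to obtain $\hat w_t$, and stores the last $H$ of these vectors. For normalized inputs $u_s\in\mathbb B$, define
$$y_t(u)=\sum_{s=\max\{1,t-H\}}^{t-1}A_{t-1}\cdots A_{s+1}(UB_su_s+\hat w_s),\qquad f_t(u)=\frac{l^*_t(y_t(u),Uu_t)}{2L^*U(1+\kappa/\gamma)}.$$
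Both $y_t(u)$ and the true state have norm at most $(\kappa U+W)/\gamma$. Thus $f_t$ is jointly convex and satisfies (1).

For every feasible input sequence, $y_t(u)$ differs from the true state by at most
$$\gamma^{-1}\big[(\kappa U+W)(1-\gamma)^H+1/T\big]=O(1/T).$$
The tracking regret is therefore a constant multiple of the OCOM regret, up to an additive constant. If the adversary is oblivious, the functions $f_t$ are fixed in advance. Theorems 2 and 3 now apply, with $H=O(\log T)$. ∎

### C.2 The adaptive lower bound

Both lower bounds use two facts about Example 1. First, fix the controller's seed and let $\mu_t=(\sigma_{t-1},\sigma_t)$. This pair takes at most $4^S$ values and determines $x_t$. Together with $x^*_t$, it determines $\mu_{t+1}$.

Second, $|x-x^*_t|=1-x^*_tx$ on $[-1,1]$. For any sequence $v$ in $[-1,1]$, the comparator $u^C_t=v_{t+1}$ therefore gives
$$\mathrm{Reg}_{[1:T]}\ge\sum_{t=1}^Tx^*_t(v_t-x_t)-1.\tag{5}$$

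**Proof of Theorem 5.** Let $m=\min\{T,12S\}$. Draw $\zeta\in\{\pm1\}^m$ uniformly and extend it periodically. Call round $t$ a *mistake* if $\mathrm{sgn}(x_t)\ne\zeta_t$, where $\mathrm{sgn}(0)=1$. On a mistake, the adversary sets $x^*_t=\zeta_t$. Otherwise it sets $x^*_t=\chi_t$, an independent uniform sign. This is allowed because $x_t$ is a past action.

Let $\mathcal M$ be the set of mistakes. On $\mathcal M$ we have $x^*_tx_t\le0$, and the other rounds contribute zero to the sum in (5) in expectation. For fixed $\zeta$ and $v$, it follows that
$$\mathbb E\,\mathrm{Reg}_{[1:T]}\ge\mathbb E\sum_{t\in\mathcal M}\zeta_tv_t-1.\tag{6}$$

*Step 1: There are many mistakes.* Fix the seed, the signs $\chi$, a period, and a hypothetical value of $\mu_t$ at the start of that period. Each $x_t$ in the period then depends only on earlier entries of $\zeta$. The number of mistakes is thus $\mathrm{Binomial}(m,1/2)$.

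The actual starting value depends on $\zeta$, but has at most $4^S$ possibilities. By the sub-Gaussian maximal inequality, the expected minimum of the corresponding mistake counts is at least $m/2-\sqrt{mS\log2}$. For $m=12S$, this is at least $m/4$. For $m=T$, the starting value is fixed and the expectation is $T/2$. Complete periods cover at least half of the rounds, so $\mathbb E|\mathcal M|\ge T/8$ in both cases.

*Step 2: Sparsifying the pattern.* We use Maurey's sampling argument. Write
$$\zeta_t=\sum_{j=0}^{m-1}\beta_j\cos(2\pi jt/m+\phi_j),\qquad\beta_j\ge0,\quad\sum_j\beta_j^2=1.$$
Then $\beta=\sum_j\beta_j\le\sqrt m$. Sample $r=\lfloor k/2\rfloor$ indices independently, with probabilities $\beta_j/\beta$. Let $V$ be $\beta/r$ times the sum of the corresponding cosines. This sequence has order $k$ and period $m$, and $\mathbb E[V\mid\zeta]=\zeta$. Hoeffding's lemma and the maximal inequality give
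$$\mathbb E\|V\|_\infty\le\Xi:=1+\sqrt{2m\log(2m)/r}.$$
Given $\zeta$, the sequence $V$ is independent of $\mathcal M$. Hence
$$\mathbb E\sum_{t\in\mathcal M}\zeta_tV_t=\mathbb E|\mathcal M|\ge\frac T8\ge\frac{T}{8\Xi}\,\mathbb E\|V\|_\infty.$$
Some realization $(\zeta,V)$ with $V\ne0$ therefore satisfies $\mathbb E\sum_{\mathcal M}\zeta_tV_t\ge T\|V\|_\infty/(8\Xi)$, with the expectation over the seed and $\chi$. Taking $v=V/\|V\|_\infty$ in (6) gives regret at least $T/(8\Xi)-1$. This is the first claim, since $r\ge k/3$ and $m=\min\{T,12S\}$.

For sinusoids, take $r=1$ and $v=V/\beta$, which has unit amplitude. The average of the right side of (6) is then at least $T/(8\sqrt m)-1$.

In both cases, $\chi$ can be fixed by averaging. For a deterministic controller, this fixes all the targets. ∎

### C.3 The oblivious lower bound

**Proof of Theorem 6.** Independent uniform targets and the constant comparators $\pm1$ give the usual $\Omega(\sqrt T)$ bound. This suffices when $S>T/500$.

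Otherwise, let $m=2n+1$ be the smallest odd integer that is at least $20\sqrt{TS}$. Then $m\le22\sqrt{TS}\le T$. Split time into blocks of length $m$. Leftover rounds receive independent uniform targets, which contribute zero to the sum in (5) in expectation.

*Step 1: The targets.* The vectors $\varphi_j(t)=\sqrt{2/m}\cos(2\pi jt/m)$, $j\in[1:n]$, are orthonormal in $\mathbb R^m$. Each block independently draws $Z\in\mathbb R^m$ and uses the targets $x^*_t=\mathrm{sgn}\,Z_t$.

Under $P_0$, $Z$ is standard Gaussian, so the signs $\epsilon_j=\mathrm{sgn}\langle Z,\varphi_j\rangle$ are independent and uniform. Under $P_j$, $Z$ has density $1+\epsilon_j/2$ relative to $P_0$. We have $\mathbb E_0[x^*_t\epsilon_j]=\frac2\pi\arcsin\varphi_j(t)$. In each block, the sinusoid $v_t=\cos(2\pi jt/m)$ therefore satisfies
$$\mathbb E_j\sum_tx^*_tv_t=\frac1\pi\sum_tv_t\arcsin\varphi_j(t)\ge\frac1\pi\sqrt{\frac m2}\ge0.225\sqrt m.\tag{7}$$

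*Step 2: The stored state says little about $j$.* Fix the seed. Let $\mu$ and $\mu'$ be the state pairs at the start of a block and of the next one. Put $b_j=\mathbb E_0[\epsilon_j\mid\mu,\mu']$, so that
$$P_j(\mu'\mid\mu)=(1+b_j/2)\,P_0(\mu'\mid\mu).$$
We have $\mathbb E_0b_j=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. This transition thus contributes at most $\mathbb E_0b_j^2/4$ to the divergence $\mathrm{KL}(P_0\|P_j)$ between the laws of the sequence of block-start states.

Pinsker's inequality and the independence of the $\epsilon_j$ under $P_0$ give
$$\sum_j\tfrac12\mathbb E_0b_j^2\le\sum_jI(\epsilon_j;\mu'\mid\mu)\le I(\epsilon_{1:n};\mu'\mid\mu)\le2S\log2.$$
Let $\delta_j$ be the total variation distance between those two laws. The chain rule, Pinsker's inequality and $n\ge m/3$ yield
$$\frac1n\sum_j\delta_j\le\sqrt{\frac{TS\log2}{2mn}}\le0.052.\tag{8}$$

*Step 3: Little can be gained inside a block.* Let $\Gamma=\sum_tx^*_tx_t$ over one block. Under $P_0$, its terms are martingale differences. Hence $\mathbb E_0[\Gamma\mid\mu]=0$ and $\mathbb E_0[\Gamma^2\mid\mu]\le m$. Define
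$$a_j(\mu)=\mathbb E_j[\Gamma\mid\mu]=\tfrac12\mathbb E_0[\Gamma\epsilon_j\mid\mu].$$
Bessel's inequality gives $\sum_ja_j(\mu)^2\le m/4$. Consequently, $|a_j(\mu)|\le\sqrt m/2$ and $n^{-1}\sum_ja_j(\mu)\le1$. By (8),
$$\frac1n\sum_j\mathbb E_j\Gamma\le\frac1n\sum_j\big(\mathbb E_0a_j(\mu)+\sqrt m\,\delta_j\big)\le1+0.052\sqrt m.$$

Combine this with (5) and (7). Averaged over $j$, the targets and the seed, the regret is at least
$$\lfloor T/m\rfloor(0.17\sqrt m-1)-1=\Omega(T/\sqrt m)=\Omega(T^{3/4}S^{-1/4}).$$
Some $j$ and some fixed target sequence attain at least this average. ∎
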